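# The best root bound does not give the best convex reformulation of a quadratic 0-1 program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QCR method of Billionnet, Elloumi and Plateau selects, among convex reformulations of a quadratic 0-1 program, one with the best root bound. The purpose is to obtain a small branch-and-bound tree. We study the size of that tree directly, for branching on single variables and pruning by the continuous relaxation, without cuts.

On equicut problems in dense random graphs, one of the benchmarks of QCR, the root criterion loses an exponential factor. With high probability, QCR needs at least $2^{0.31n}$ nodes under every branching rule. An explicit reformulation from the same family needs $O(2^{0.27n})$ nodes with a fixed order and requires no semidefinite program. No branching rule gets below $2^{0.18n}$, even if the reformulation is recomputed at every node.

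For general instances, no polynomial-time preprocessing comes within a factor $2^{n^{1-\varepsilon}}$ of the smallest tree unless P = NP. However, for a prescribed branching strategy, cutoff and bound on the multipliers, and up to a pruning tolerance, a factor $O(n)$ can be reached in randomized time equal to the smallest tree size times a polynomial.

**Keywords:** Quadratic 0-1 programming, Convex reformulation, Branch-and-bound, Semidefinite programming, Graph bisection, Random graphs.

## 1 Introduction

We are concerned with the exact solution of

$$(QP):\quad \text{Min}\ \{g(x)=x^tQx+c^tx \;:\; Ax=b,\ x\in\{0,1\}^n\},$$

where the data are rational and $Q$ is symmetric.

A standard approach replaces $g$ by a convex quadratic function with the same values on the feasible set, and then runs branch-and-bound. Hammer and Rubin [17] shift the diagonal of $Q$ uniformly. Billionnet and Elloumi [5] optimize the shift by semidefinite programming. The QCR method [7] also uses the equality constraints. Larger families of reformulations followed [6, 15, 18].

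QCR and its successors choose the reformulation by its root bound, which stands in for the size of the search tree. Some limits of this criterion have been noticed. Reformulations with tighter root bounds are sometimes slower in experiments [20], and tightening a linear relaxation can enlarge the tree built by a particular branching rule [23]. Exponential lower bounds valid for all rules are known for structured linear programs [11]. For dense Gaussian quadratic problems, Montanaro [21] proved a tree size of $O(2^{0.451n})$ for a different bounding procedure. We know of no earlier result that compares convex reformulations by their tree sizes on random instances, or that optimizes tree size over the QCR family.

We address both questions. Our main result, Theorem 3, concerns the random equicut instances, which are the hardest bisection instances in the experiments of [7]. A reformulation with only two multiplier values, used with a fixed order, is exponentially better than QCR used with the best possible branching rule. Theorems 1 and 2 show how far the tree size can be optimized on arbitrary instances.

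Section 2 treats general programs and Section 3 treats graph bisection. Section 4 concludes.

## 2 Minimizing the tree size

The reformulations of [7] are

$$g_{\alpha,u}(x)=g(x)+\sum_{i=1}^n u_i(x_i^2-x_i)+(\alpha x)^t(Ax-b).$$

The last term vanishes on the continuous relaxation, so we write $g_u$ for the other two. Call $u$ *admissible* if $Q+Diag(u)$ is positive semidefinite on $\ker A$. Convexity of $g_{\alpha,u}$ implies that $u$ is admissible. Conversely, if this matrix is positive definite on $\ker A$, then $\alpha=\mu A$ gives convexity for a large $\mu$ computable in polynomial time.

A *node* $\nu$ fixes some variables. Its *polytope* consists of the points of $[0,1]^n$ that satisfy these fixings and $Ax=b$. Its *bound* is the minimum of $g_u$ on this polytope, or $+\infty$ if the polytope is empty. QCR maximizes the bound of the root.

Our trees always branch on one free variable at a time. A *proof tree* for $u$ is a tree in which every leaf has a bound at least equal to the optimal value. A lower bound on all proof trees applies to every branching rule, even when an optimal solution is known in advance.

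**Example**

Let $m$ be even and $\omega=4m+6$. On $n=m+2$ variables $s,t,y_1,\dots,y_m$, minimize

$$g=\sum_{i=1}^m\big(\omega z_i(z_i-1)+z_i\big),\qquad z_i=y_i+2(-1)^i(s-t).$$

Since $\sum z_i=\sum y_i$, the optimal value is $0$. The function is convex, and it is minimized over $\mathbb R^n$ at $x^0=(\frac12,\frac12,z_0,\dots,z_0)$, where $z_0=(\omega-1)/(2\omega)$.

The unique root-optimal choice is $u=0$. To see this, put

$$v=\big(\tau,-\tau,(-4(-1)^i\tau)_i\big),\qquad v'=(\tau',\tau',0,\dots,0),$$

where $16\tau^2=z_0(1-z_0)$ and $\tau^2+\tau'^2=1/4$. Both vectors lie in $\ker Q$, and $v_j^2+v_j'^2=x_j^0(1-x_j^0)$. Hence, with $M=Q+Diag(u)\succeq0$,

$$g_u(x^0)=g(x^0)-v^tMv-v'^tMv'\le g(x^0).$$

Equality forces $Mv=0$. This gives $u=0$, since $v$ has no zero entry.

For $u=0$, a node that allows $s=t=0$ and leaves some $y_i$ free has bound at most $m-(\omega-1)^2/(4\omega)\le-1$. Every proof tree therefore has at least $2^{n-2}$ leaves.

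Now give each $y_i$ the multiplier $1-\omega$, and give $s,t$ multipliers large enough for convexity. Once $s,t$ are fixed, $g_u$ equals $\sum y_i^2$ if $s=t$, and is positive on the box otherwise. So seven nodes suffice.

The next theorem shows that no polynomial-time criterion avoids such losses.

**Theorem 1.** *Let $\varepsilon>0$. Suppose that a polynomial-time algorithm returns, for every unconstrained instance, an admissible $u$ having a proof tree at most $2^{n^{1-\varepsilon}}$ times as large as the smallest proof tree over all admissible multipliers. Then P = NP. This remains true if the comparison is only with trees that branch in index order.*

*Proof.* Let $h$ be a quadratic function of $z\in\{0,1\}^k$ with integer coefficients and a unique minimizer $z^*$. Finding $z^*$ is NP-hard, since uniqueness can be obtained by replacing $h$ with $2^kh+\sum_j2^{j-1}z_j$.

Let $m=16k^C$ for an integer $C>2/\varepsilon$. Introduce variables $a_{jl},b_{jl}$, indexed after the $z_j$, and set

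$$g=6km\,h(z)+\sum_{j=1}^k\sum_{l=1}^m\Big(8a_{jl}b_{jl}+(1+19z_j)a_{jl}+(20-19z_j)b_{jl}\Big).$$

The optimum is attained at $(z^*,0,0)$.

Give each $a_{jl}$ and $b_{jl}$ a multiplier equal to its linear coefficient at $z=z^*$. Each $2\times2$ block is then positive definite, so large multipliers on $z$ make $g_u$ convex. On the box, each reformulated summand is nonnegative when $z=z^*$, and is always at least $-21/4$. Branching on $z$ thus gives a proof tree with fewer than $2^{k+1}$ nodes.

Now let $u$ be any admissible vector. In each pair, the two multipliers are positive and their product is at least $16$. Guess $z_j^*=0$ if more than half of the $a_{jl}$ have multiplier below $4$, and guess $z_j^*=1$ otherwise.

If some guess is wrong, there is a set $J$ of $m/2$ variables, from distinct pairs, with linear coefficient $1$ at $z^*$ and multiplier at least $4$. Consider the 0-1 points with $z=z^*$ whose other variables vanish outside $J$. Suppose a node contains such a point and fixes at most $m/8$ variables of $J$. Setting the remaining variables of $J$ to $1/2$ shows that its bound is below the optimum by at least $3m/16-m/8\ge1$.

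Every proof tree for $u$ therefore has at least $2^{m/8}$ leaves. For large $k$ this exceeds $2^{k+1+n^{1-\varepsilon}}$. So the assumed algorithm makes every guess correct. $\square$

The situation changes if the preprocessing may take about as long as the best tree. We use the following consequence of the Forster transform. Separation in the presence of outliers was obtained in this way in [13], and the factor $n$ is familiar from the approximation of infeasible linear systems [1].

**Lemma 1.** *Given nonzero $a_1,\dots,a_N\in\mathbb Q^n$, one can compute in polynomial time a vector $a$ with the following property. If $\langle a_k,w\rangle>0$ for all but at most $N/(5n)$ indices $k$, then $\langle a,w\rangle>0$.*

*Proof.* The algorithm of [12] finds in polynomial time a nonzero subspace $V$ containing at least $N\dim(V)/n$ of the vectors, and an invertible map $B$ of $V$, such that the unit vectors $f_k=Ba_k/\|Ba_k\|$, for $a_k\in V$, satisfy

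$$\sum_k f_kf_k^t\succeq \frac N{2n}I_V .$$

Let $w'\in V$ satisfy $\langle Bv,w'\rangle=\langle v,w\rangle$ for all $v\in V$. Then $w'\ne0$, and $\sum_k|\langle f_k,w'\rangle|\ge N\|w'\|/(2n)$. Consequently,

$$\sum_k\langle f_k,w'\rangle\ge\Big(\frac12-\frac25\Big)\frac Nn\|w'\|>0 .$$

Take $a=\sum_{a_k\in V}a_k/\|Ba_k\|$, with coefficients rounded to relative precision $1/(20n)$. $\square$

A *prescribed strategy* assigns a branching variable to each node, in polynomial time and independently of $u$. A priority order is an example. Given such a strategy, let $T_\theta(u)$ be the number of its nodes with bound below a cutoff $\theta$. Branch-and-bound with this cutoff visits at most $2T_\theta(u)+1$ nodes.

**Theorem 2.** *Let a prescribed strategy and rationals $\theta$, $\rho\ge1$ and $0<\varepsilon<1$ be given. Assume that $[-\rho,\rho]^n$ contains an admissible vector. Let $T^*$ be the minimum of $\max(1,T_\theta(u))$ over such vectors. There is a randomized algorithm which, with probability at least $2/3$, finds a convex reformulation $g_{\alpha,u}$ with*

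$$T_{\theta-\varepsilon}(u)\le 20\,n\,T^*,$$

*in time $T^*$ times a polynomial in the input length.*

*Proof.* Let $u^*$ attain $T^*$, and let $\Omega=u^*+[\varepsilon/n,2\varepsilon/n]^n$. For $u'\in\Omega$, the matrix $Q+Diag(u')$ is positive definite on $\ker A$, and $g_{u'}\ge g_{u^*}-\varepsilon/2$ on the box.

Suppose first that we know a number $T\ge T^*$. Run the ellipsoid method from a ball containing $[-\rho-2,\rho+2]^n$. If the current center $u$ is outside this cube, or fails the positive definiteness condition, a hyperplane separating it from $\Omega$ can be computed in polynomial time.

Otherwise, run branch-and-bound with cutoff $\theta-\varepsilon$ until $10nT$ nodes with bound below the cutoff have been found. If the search ends earlier, return $u$ and a suitable $\alpha$.

For each node $\nu$ found, let $x^\nu$ solve its relaxation and put $a^\nu_i=(x_i^\nu)^2-x_i^\nu$. All but at most $T$ of these nodes have bound at least $\theta$ under $u^*$. For each such node and every $u'\in\Omega$,

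$$\langle a^\nu,u'-u\rangle=g_{u'}(x^\nu)-g_u(x^\nu)>0 .$$

Sample polynomially many of the nodes. By Chernoff's bound, the proportion of exceptional nodes in the sample is at most $1/(5n)$, except with exponentially small probability. A zero vector $a^\nu$ is necessarily exceptional and may be replaced by any nonzero vector. Lemma 1 now separates $u$ from $\Omega$.

Since $\Omega$ has volume $(\varepsilon/n)^n$, the method returns within a known polynomial number of iterations. As $T^*$ is unknown, run this many iterations for each of $T=1,2,4,\dots$. With the stated probability, we stop with $T\le2T^*$. $\square$

## 3 Results for the graph bisection problem

Let $n$ be even. Let the edge weights $c_{ij}$, $i<j$, be independent copies of a fixed bounded nonconstant random variable $\xi$. A Bernoulli variable gives the random graphs of [7]. We seek a minimum-weight cut into two equal parts.

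Throughout this section, variables take the values $\pm1$. Let $W$ be the symmetric matrix with zero diagonal and

$$W_{ij}=\frac{c_{ij}-\mathbb E\xi}{\sqrt{n\operatorname{Var}\xi}} .$$

After affine changes of the objective and of the multipliers, the reformulations of Section 2 become

$$(BP_u):\quad \text{Max}\ \Big\{f_u(x)=x^tWx+\sum_iu_i(1-x_i^2)\;:\;\sum_ix_i=0,\ x\in\{-1,1\}^n\Big\}.$$

Bounds are now upper bounds. The vector $u$ is admissible if $Diag(u)-W$ is positive semidefinite on vectors of sum zero. Its root bound is then $f_u(0)=\sum_i u_i$.

Write $W_F$ for the principal submatrix on a set $F$. A vector $u\in\mathbb R^F$ is *admissible on $F$* if the same condition holds for $Diag(u)-W_F$. Such a vector gives a bound at any node whose free set is $F$. By Theorem 1 of [7], optimizing over these vectors gives the semidefinite bound of the node.

"With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

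**Theorem 3.** *The following statements hold w.h.p.*

*(a) For every admissible $u$ with root bound at most $(2+10^{-8})n$, every proof tree has at least $2^{0.31n}$ leaves. This includes every optimal solution of QCR.*

*(b) The vector*

$$u_i=10^4\quad(i\le\lceil0.27n\rceil),\qquad u_i=1.71\quad(i>\lceil0.27n\rceil)$$

*satisfies $Diag(u)-W\succ0$. Branching in index order gives a proof tree with $O(2^{0.27n})$ nodes.*

*(c) Every proof tree has at least $2^{0.18n}$ leaves, even if each leaf uses its own multipliers, admissible on its free set.*

### 3.1 Standard facts and the optimal value

We use the inequalities of Hoeffding, Hanson–Wright and Slepian [24], and the following facts [2].

The spectrum of $W$ converges to the semicircle law on $[-2,2]$, and $\|W\|\to2$ in probability. In particular, the best root bound is at most $(2+o(1))n$. This justifies the last sentence of (a). We may also assume $\|W\|\le3$.

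If $\Psi(W)$ is convex and $O(\sqrt n)$-Lipschitz for the Frobenius norm, Talagrand's inequality gives, for fixed $\varepsilon>0$,

$$\mathbb P\big(|\Psi-\mathbb E\Psi|>\varepsilon n\big)\le e^{-\Omega(n^2)}. \tag{1}$$

This applies to $\operatorname{tr}\psi(W_R-U)$ for any fixed set $R$, fixed diagonal matrix $U$ and convex Lipschitz function $\psi$.

**Lemma 2.** *W.h.p., the optimal value of $(BP_u)$ lies between $1.525n$ and $1.538n$.*

*Proof.* The optimal value divided by $n$ converges in probability to $2P_*$, where $P_*$ is the Parisi constant. For Gaussian weights with the balance constraint, see [10]. The comparison argument of [8] applies to any subset of the cube and transfers the limit to our weights.

By [3, 9],

$$P_*=\inf_\gamma\Big(V(\gamma)-\frac12\int_0^1t\gamma(t)\,dt\Big),$$

$$V(\gamma)=\sup_m\mathbb E\Big[\Big|B_1+\int_0^1\gamma(t) m_t\,dt\Big|-\frac12\int_0^1\gamma(t) m_t^2\,dt\Big].$$

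Here $\gamma$ is nonnegative, nondecreasing and integrable, $B$ is a Brownian motion, and $m$ is progressively measurable with $|m_t|\le1$. For constant $\gamma$, one has $V(\gamma)=\gamma^{-1}\ln\mathbb Ee^{\gamma|B_1|}$.

Let $\Phi$ be the standard normal distribution function. Taking $\gamma=0.8$ gives

$$P_*\le0.2+\frac{\ln(2\Phi(0.8))}{0.8}<0.7689 .$$

For the lower bound we use a martingale, as in [14]. Let

$$Z=\int_0^1\sqrt{\tfrac\pi2\cos\tfrac{\pi t}2}\;dB_t,\qquad m_t=\mathbb E[\operatorname{sign}Z\mid B_s,\ s\le t].$$

The arcsine formula gives $\mathbb Em_t^2=\frac2\pi\arcsin(\sin\frac{\pi t}2)=t$. Using $|y|\ge m_1y$ in the formula for $V$, the terms involving $\gamma$ cancel. Thus

$$P_*\ge\mathbb E[m_1B_1]=\int_0^1\sqrt{\cos\tfrac{\pi t}2}\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}>0.7627 .\qquad\square$$

### 3.2 Admissible multipliers

The multipliers may depend on the instance, so we need estimates that hold for all of them at once.

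**Lemma 3.** *W.h.p., the following holds for every set $F$, every $u$ admissible on $F$, and every $w\in[0,1]^F$ with $\bar w:=\frac1n\sum_iw_i\ge\frac12$.*

*(i) $\sum_iu_iw_i\ge(2\bar w^{3/2}-10^{-3})n$.*

*(ii) If $F=\{1,\dots,n\}$ and $\sum_iu_i\le(2+10^{-8})n$, then $\sum_iu_iw_i\ge(2\bar w-10^{-3})n$.*

*Proof.* Testing admissibility on $e_i-e_j$ gives $u_i+u_j\ge-O(n^{-1/2})$. If some $u_i=-m<-10$, all other entries are at least $m-1$, and both conclusions are immediate. Otherwise, replacing $u$ by its positive part changes the sums by $o(n)$. We may therefore assume $u\ge0$.

Fix a small $\varepsilon>0$. We claim that w.h.p., for all such $F$ and $u$, all $R\subseteq F$ with $|R|=\delta n\ge\varepsilon n$, and all $\sigma\in[1,2]^R$,

$$\sum_{i\in R}u_i\sigma_i^2\ \ge\ \frac{2\sqrt\delta}{|R|}\Big(\sum_{i\in R}\sigma_i\Big)^2-\varepsilon n . \tag{2}$$

If (2) fails, then $\sum_Ru_i\le8n$. Delete from $R$ the at most $8n/L$ indices with $u_i>L$. Then round $u$ upward, and round $\sigma$, to a fine grid. For a large constant $L$, we obtain a triple $(R,u,\sigma)$ that violates (2) with $\varepsilon/2$ in place of $\varepsilon$, with $u$ still admissible on $R$. This triple belongs to a deterministic family of size $e^{O(n)}$.

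Fix one violating triple of this family. Put $U=Diag(u)$ and $D=Diag(\sigma)$. For a small $\eta>0$, let $P$ be the spectral projector of $W_R$ on eigenvalues at least $(2-\eta)\sqrt\delta$. By the semicircle law, $\mathbb E\operatorname{tr}P=\Omega(n)$. The law of $W_R$ is invariant under permutations of $R$, so

$$\mathbb E\operatorname{tr}\big((W_R-U)DPD\big)=\frac{\sum_{i\ne j}\sigma_i\sigma_j}{|R|(|R|-1)}\,\mathbb E\operatorname{tr}(W_RP)-\frac{\sum_iu_i\sigma_i^2}{|R|}\,\mathbb E\operatorname{tr}P .$$

For small $\eta$, this is at least a positive constant times $n$. Since $0\preceq DPD\preceq4I$, the same holds for the expected sum of the positive eigenvalues of $W_R-U$. By (1), that sum is $\Omega(n)$ except with probability $e^{-\Omega(n^2)}$.

Admissibility, however, allows at most one positive eigenvalue, of size at most $3$. A union bound over the triples proves (2).

For (i), apply (2) with $\sigma=1$ and $R_t=\{i:w_i>t\}$. It gives

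$$\sum_{i\in R_t}u_i\ge2n(|R_t|/n)^{3/2}-2\varepsilon n,$$

which is also true when $|R_t|<\varepsilon n$. Integrate over $t\in[0,1]$ and use Jensen's inequality.

For (ii), take $R=F$ and $\sigma_i^2=1+tw_i$. The variance of the numbers $\sigma_i$ is at most $t^2$. Hence

$$\sum_iu_i+t\sum_iu_iw_i\ge2n(1+t\bar w-t^2)-\varepsilon n .$$

Take $t=10^{-4}$ and $\varepsilon=10^{-8}$. $\square$

### 3.3 Lower bounds for every branching rule

We shall follow a random path in the tree while maintaining a fractional point. The argument combines the Prover–Delayer view of trees [22] with a walk inspired by the Gram–Schmidt walk [4]. We first construct its directions.

Let $\varphi$ be a smooth compactly supported function equal to $1/(5/2-\lambda)$ on $[-2,2]$. Under the semicircle law, the means of $\varphi$, $\varphi^2$ and $\lambda\varphi^2$ are $1/2$, $1/3$ and $1/3$.

For $|R|=\delta n\ge n/4$ and $i\notin R$, put

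$$w=(W_{ji})_{j\in R},\qquad y=\delta^{-1/2}\varphi(W_R/\sqrt\delta)\,w,\qquad d(i,R)=e_i+y-\frac{1+\sum_jy_j}{|R|}\,\mathbf 1_R .$$

The vector $d=d(i,R)$ has sum zero and is supported on $R\cup\{i\}$. Given $\eta>0$, call $(i,R)$ *regular* if

$$\big|\|d\|^2-\tfrac43\big|\le\eta,\qquad \big|d^tWd-\tfrac43\sqrt\delta\big|\le\eta,\qquad \max_{j\in R}|d_j|\le\eta .$$

A *schedule* is a sequence of pairs $(i_k,R_k)$, with $R_0=\{1,\dots,n\}$, such that

$$i_k\in R_{k-1},\qquad R_k\subseteq R_{k-1}\setminus\{i_k\},\qquad |R_k|\ge n/4 .$$

A step is *good* if it is regular and its direction has inner product at most $\eta$, in absolute value, with the direction of every later regular step.

**Lemma 4.** *For fixed $\eta>0$, w.h.p. every schedule has at most $\sqrt n$ steps that are not good.*

*Proof.* Each of $\varphi$, $\varphi^2$ and $\lambda\varphi^2$ is a difference of convex Lipschitz functions. By (1), their normalized traces at $W_R/\sqrt\delta$ converge to the above means, uniformly over all $R$ with $|R|\ge n/4$. Given $W_R$, the conditional means of $\|y\|^2$, $w^ty$ and $y^tW_Ry$ are therefore

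$$\tfrac13+o(1),\qquad \tfrac12\sqrt\delta+o(1),\qquad \tfrac13\sqrt\delta+o(1).$$

Fix a schedule and a constant $\eta'$ much smaller than $\eta$. Say that step $k$ *fails* if one of these three quadratic forms deviates from its conditional mean by more than $\eta'$, or if $|\langle y,a\rangle|>\eta'\|a\|$ for some vector $a$ among the coordinate vectors, $\mathbf 1_{R_k}$ and the later regular directions.

The matrix $W_{R_k}$ determines all later directions, their regularity and their failures. The vector $w$ of step $k$ is independent of this matrix. By the Hanson–Wright and Hoeffding inequalities, step $k$ fails with conditional probability at most $e^{-cn}$, for a constant $c>0$.

Exposing the matrix in reverse order, we find that more than $\sqrt n$ steps fail with probability at most $2^ne^{-cn^{3/2}}$. There are only $n^{O(n)}$ schedules, so a union bound applies.

Finally, a step that does not fail is good. The last term of $d(i,R)$ has norm at most $\eta'+o(1)$, which gives regularity. Moreover, each later direction $d'$ is supported on $R_k$ and has sum zero, so $\langle d,d'\rangle=\langle y,d'\rangle$. $\square$

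Put $e(q)=\int_0^q\sqrt{1-r}\,dr=\frac23\big(1-(1-q)^{3/2}\big)$.

**Lemma 5.** *Fix $0<q\le0.45$ and $\varepsilon>0$. W.h.p., every tree with at most $2^{(3q/4-\varepsilon)n}$ leaves has a leaf whose polytope contains a point $x$ with*

$$\big|\|x\|^2-qn\big|\le\varepsilon n,\qquad x^tWx\ge(e(q)-\varepsilon)n .$$

*Proof.* Fix a small $\eta$, a matrix $W$ satisfying Lemma 4, and such a tree. All probabilities below refer to the walk, and $C$ denotes constants independent of $\eta$.

*The walk.* Start at the root with $x=0$ and all coordinates *active*. Suppose that the current node branches on an active coordinate $i$. Perform the following step.

1. Make $i$ inactive, and let $R$ be the remaining active set.
2. Let $d=d(i,R)$ if this pair is regular, and $d=e_i-\mathbf 1_R/|R|$ otherwise.
3. Choose $z\in\{-1,1\}$ with mean $x_i$. Replace $x$ by $x+(z-x_i)d$ and move to the corresponding child.
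4. Make inactive every coordinate $j$ with $|x_j|>1-2\eta$.

If the node branches on an inactive coordinate, move to the child given by its sign, without changing $x$. After reaching a leaf, continue the steps with the active coordinate of smallest index.

The point $x$ is a martingale. It stays in $[-1,1]^n$, has sum zero, and its inactive coordinates never move.

Let $x^k$ and $d^k$ be the point and direction of step $k$. Let $a_k$ be the value of its coordinate $i$ just before that step, and put $\tau_k=\sum_{l\le k}(1-a_l^2)$. Stop when $\tau_k\ge3qn/4$, or when fewer than $n/4+1$ coordinates are active. There are at most $n$ steps, and they form a schedule.

*Concentration.* Apply Gershgorin's theorem to the Gram matrix of the good directions, and bound the others individually. For large $n$ this gives

$$\sum_k\langle a,d^k\rangle^2\le2\eta n\|a\|^2\quad\text{for every }a\in\mathbb R^n. \tag{3}$$

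For $M=I$ and $M=W$, the process

$$N_k=(x^k)^tMx^k-\sum_{l\le k}(1-a_l^2)\,(d^l)^tMd^l$$

is a martingale. Its final variance is at most $Cn+C\,\mathbb E\sum_k\langle Mx^{k-1},d^k\rangle^2$.

Divide the steps into blocks of length $\lceil\sqrt\eta\,n\rceil$. Within each block, write $x^{k-1}$ as its value at the start of the block plus a remainder. By (3), the starting values contribute at most $C\eta n^2$ per block. Each remainder has expected squared norm at most $C\sqrt\eta\,n$, since martingale increments are orthogonal.

The variance is therefore at most $C\sqrt\eta\,n^2$. By Doob's inequality, with probability at least $1/2$ both martingales stay within $C\eta^{1/4}n$ of zero.

On this event, $\|x^k\|^2=\frac43\tau_k+O(\eta^{1/4}n)$. Each inactive coordinate has square at least $1-4\eta$, so the active proportion is at least

$$1-\frac{4\tau_k}{3n}-C\eta^{1/4}.$$

The walk thus stops because $\tau_k$ reaches $3qn/4$. Summing the estimates for $d^tWd$ shows that the final point satisfies

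$$\big|\|x\|^2-qn\big|\le C\eta^{1/4}n,\qquad x^tWx\ge\big(e(q)-C\eta^{1/4}\big)n. \tag{4}$$

*The walk reaches a leaf.* Let $p_k$ be the conditional probability of the sign chosen at step $k$. The conditional mean of $-\log_2p_k$ is the binary entropy of $(1+a_k)/2$, which is at least $1-a_k^2$. Its conditional variance is bounded. By Chebyshev's inequality, outside an event of probability $o(1)$, a walk with final $\tau_k\ge3qn/4$ has

$$\prod_kp_k\le2^{-(3q/4-\varepsilon/2)n}.$$

If the walk stops at an internal node, this product is the probability of reaching that node. There are at most $2^{(3q/4-\varepsilon)n}$ internal nodes, so such stops have total probability $o(1)$. Hence some realization reaches a leaf and satisfies (4).

*Rounding.* Replace the inactive coordinates by their signs. This enforces the fixings of the leaf and changes the sum by at most $2\eta n$. On the active set $R$,

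$$\sum_{j\in R}(1-|x_j|)\ge\tfrac12\big(n-\|x\|^2-4\eta n\big)\ge n/5 .$$

We can therefore restore the sum to zero by moving all active coordinates a fraction at most $10\eta$ of the way toward $+1$, or all toward $-1$. The total displacement is $O(\eta\sqrt n)$, so (4) is preserved. Taking $\eta$ small proves the lemma. $\square$

*Proof of Theorem 3(a) and (c).* For (a), take $q=0.414$. Then

$$3q/4>0.31,\qquad e(q)+2(1-q)>1.5396 .$$

If a tree has fewer than $2^{0.31n}$ leaves, apply Lemma 5 with a small $\varepsilon$, and then Lemma 3(ii) with $w_i=1-x_i^2$. Some leaf has bound at least $1.5385n$. By Lemma 2, the tree is not a proof tree.

For (c), take $q=0.244$. Then

$$3q/4>0.18,\qquad e(q)+2(1-q)^{3/2}>1.543 .$$

The vector $w$ is supported on the free set of the leaf, and Lemma 3(i) gives the same contradiction. $\square$

### 3.4 The two-level reformulation

Large multipliers on the first variables have no effect on the bounds once those variables are fixed. They permit smaller multipliers on all the others.

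*Proof of Theorem 3(b).* W.h.p., the submatrix of $W$ on the second block has norm at most $2\sqrt{0.73}+o(1)<1.709$. Since $10^4-3>9/0.001$, a Schur complement gives $Diag(u)-W\succ0$.

Put $E=1.525$ and $\kappa=1.71$. By Lemma 2, it suffices to count nodes with bound at least $En$. There are $O(2^{0.27n})$ nodes up to depth $\lceil0.27n\rceil$. At any greater depth $tn$,

$$f_u(x)=x^tWx+\kappa(n-\|x\|^2).$$

Fix such a node and drop the balance constraint. Divide its box into at most $n$ slices

$$K=\{x: qn-1<\|x\|^2\le qn\},$$

where $qn$ is an integer and $t\le q\le1$. If the node is counted, then for some slice

$$S:=\sup_{x\in K}x^tWx\ge\big(E-\kappa(1-q)\big)n-O(1). \tag{5}$$

*Gaussian weights.* We use the comparison of Gordon [16]. Fix $0<v<b$ and put $\lambda=v/(2\sqrt q)$. By Jensen's inequality, adding independent diagonal entries of law $N(0,2/n)$ to $W$ can only increase $\mathbb Ee^{\lambda S}$, and we do so.

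With independent standard Gaussians $\zeta_0\in\mathbb R$ and $\zeta\in\mathbb R^n$, define

$$X_x=x^tWx+\sqrt{2/n}\,\|x\|^2\zeta_0,\qquad Y_x=2\|x\|\langle\zeta,x\rangle/\sqrt n .$$

The covariance of $X$ minus that of $Y$ is $\frac2n(\langle x,x'\rangle-\|x\|\|x'\|)^2$. It is nonnegative and vanishes when $x=x'$. Slepian's inequality gives

$$\mathbb Ee^{\lambda S}\le e^{-v^2qn/4+O(1)}\;\mathbb E\exp\Big(v\sup_{x\in K}\langle\zeta,x\rangle\Big).$$

Let $h(s)=\max_{|y|\le1}(sy-by^2/2)$ and $M=\mathbb Ee^{vh(\zeta_1)}$. On the free coordinates, use $\zeta_ix_i\le h(\zeta_i)+bx_i^2/2$. This yields

$$\frac1n\ln\mathbb Ee^{\lambda S}\le-\frac{v^2q}4+\frac{v^2t}2+(1-t)\ln M+\frac{vb}2(q-t)+o(1). \tag{6}$$

*General weights.* Replace $K$ by an $\eta\sqrt n$-net $K'\subseteq K$ of size $e^{O(n)}$. When $\|W\|\le3$, this changes $S$ by at most $6\eta n$. For a large constant $\beta$, put

$$\Psi=\Big(\sum_{x\in K'}e^{\beta x^tWx}\Big)^{\lambda/\beta}.$$

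This lies between $\exp(\lambda\max_{K'}x^tWx)$ and $e^{\eta n}$ times that quantity.

As a function of one entry of $W$, the first three derivatives of $\Psi$ are $O(\Psi)$. By Taylor's formula, replacing that entry by a Gaussian with the same mean and variance multiplies $\mathbb E\Psi$ by $1+O(n^{-3/2})$. Replacing all entries costs a factor $e^{O(\sqrt n)}$.

Thus the bound obtained from (6) by Markov's inequality also holds for our weights, for the event that (5) holds and $\|W\|\le3$. The loss in the exponent is arbitrarily small.

*Counting.* Put $\ell=\ln2+v^2/2-vb/2$ and $r=\sqrt{1-v/b}$. Direct integration shows that $M\le e^\ell$ is equivalent to

$$I:=\frac{2\Phi(rb)-1}{r}\ \le\ J:=e^\ell\,\Phi(b-v).$$

Assume this condition, and sum over the $2^{tn}$ nodes of depth $tn$. By (5) and (6), the expected number counted for a given $q$ has exponential rate at most

$$G(q)=\ell+q\Big(\frac{vb}2-\frac{v^2}4\Big)+\frac v2\Big(\frac{\kappa-E}{\sqrt q}-\kappa\sqrt q\Big).$$

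This expression does not depend on $t$ and is convex in $q$. It therefore suffices to evaluate it at the endpoints of the intervals in Table 1.

Table 1: Parameters for the count (computed entries are accurate to $10^{-4}$)

| interval for $q$ | $v$ | $b$ | $I$ | $J$ | $G$, left end | $G$, right end |
|---|---|---|---|---|---|---|
| [0.27, 0.49] | 0.6 | 2.4 | 1.1112 | 1.1236 | 0.1635 | 0.1820 |
| [0.49, 0.64] | 0.8 | 1.875 | 1.1151 | 1.1173 | 0.1792 | 0.1860 |
| [0.64, 0.70] | 0.9 | 1.68 | 1.0973 | 1.1015 | 0.1848 | 0.1853 |
| [0.70, 1] | 1 | 1.53 | 1.0741 | 1.0771 | 0.1839 | 0.1806 |

In every row $I<J$ and $G<0.1862$, whereas $0.27\ln2>0.1871$. Sum over the at most $n^2$ pairs $(t,q)$ and apply Markov's inequality. W.h.p., only $o(2^{0.27n})$ deeper nodes have bound at least $En$. $\square$

**Remark**

The proof counts all nodes with bound at least $1.525n$. Best-first search therefore attains the size in (b) without an initial solution. In (a) and (c), the offending leaf misses the optimum by $\Omega(n)$ in our normalization, so rounding bounds to integer cut values does not help.

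## 4 Conclusion

Maximizing the root bound and minimizing the search tree are different problems, and the difference is exponential on typical instances. For dense random equicut, a two-level diagonal improves on QCR by a factor $\Omega(2^{0.04n})$, whichever branching rule is used with QCR. On general instances, the smallest tree is out of reach of polynomial-time preprocessing unless P = NP. Under the conditions of Theorem 2, it can be approached within a factor $O(n)$ by using the open nodes themselves to correct the multipliers.

We have not determined the exact exponents in Theorem 3. The comparison is asymptotic, and we report no experiments. The lower bounds do not cover cutting planes or branching on pairs of variables, as used by specialized methods such as [19]. It also remains open whether Theorem 2 extends to optimizing the branching strategy together with the reformulation.

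## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 1998.

[2] G.W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[3] A. Auffinger and W.-K. Chen. Parisi formula for the ground state energy in the mixed p-spin model. *Annals of Probability*, 45, 2017.

[4] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.

[5] A. Billionnet and S. Elloumi. Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. *Mathematical Programming*, 109, 2007.

[6] A. Billionnet, S. Elloumi, and A. Lambert. Extending the QCR method to general mixed-integer programs. *Mathematical Programming*, 131, 2012.

[7] A. Billionnet, S. Elloumi, and M.-C. Plateau. Improving standard solvers convex reformulation for constrained quadratic 0-1 programs: the QCR method. Manuscript, 2006. Journal version in *Discrete Applied Mathematics*, 157, 2009.

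[8] P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'IHP Probabilités et Statistiques*, 42, 2006.

[9] W.-K. Chen, M. Handschy, and G. Lerman. On the energy landscape of the mixed even p-spin model. *Probability Theory and Related Fields*, 171, 2018.

[10] A. Dembo, A. Montanari, and S. Sen. Extremal cuts of sparse random graphs. *Annals of Probability*, 45, 2017.

[11] S.S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

[12] I. Diakonikolas, D.M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

[13] I. Diakonikolas, J. Park, and C. Tzamos. ReLU regression with Massart noise. *NeurIPS*, 2021.

[14] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Annals of Probability*, 49, 2021.

[15] S. Elloumi, A. Lambert, and A. Lazare. Solving unconstrained 0-1 polynomial programs through quadratic convex reformulation. arXiv:1901.07904.

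[16] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

[17] P.L. Hammer and A.A. Rubin. Some remarks on quadratic programming with 0-1 variables. *RAIRO*, 3, 1970.

[18] H. Hu and M. Xu. Exact convex reformulations of binary quadratic programs from facially reduced semidefinite relaxations. arXiv:2610.11154.

[19] S.E. Karisch, F. Rendl, and J. Clausen. Solving graph bisection problems with semidefinite programming. *INFORMS Journal on Computing*, 12, 2000.

[20] C. Lu, Y. Fei, J. Zhou, Z. Deng, and G. Qu. New reformulations for 0-1 quadratic programming problem using quadratic nonconvex reformulation techniques and valid inequalities. arXiv:2602.19051.

[21] A. Montanaro. Quantum speedup of branch-and-bound algorithms. arXiv:1906.10375.

[22] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. *SODA*, 2000.

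[23] P. Shah, S.S. Dey, and M. Molinaro. Non-monotonicity of branching rules with respect to linear relaxations. Preprint, 2024.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
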